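\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{Programming CondOT: Universal Finite-Step Sampling\\
Beyond Gaussian Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Gaussian targets, a scalar schedule can raise the convergence order of a flow matching sampler, and a calibrated schedule can remove its error altogether. We determine what becomes of these two effects when the field is nonlinear. The first disappears. For every fixed smooth schedule and every explicit Runge--Kutta method, the Wasserstein order over Gaussian mixtures and general grids equals the classical order of the method. The second becomes much stronger. Take any frozen velocity field in dimension $d\ge2$ that satisfies a nondegeneracy condition. By changing only the scalar schedule, the ordinary midpoint sampler reproduces any distribution generated by a Boolean circuit of size $m$, to relative Wasserstein error $\delta$, in $O(d(m+d)^2\log(m/\delta))$ steps. The field need not be related to the target. Consequently, almost every Gaussian mixture is sampled from its exact field in $O(\log^4(1/\delta))$ midpoint steps, network error sets no floor on the accuracy of calibration, and finitely many statistics of a fully supported target can be matched exactly at a finite budget.
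\end{abstract}

\section{Introduction}

A flow matching model \cite{lipman} produces a sample by integrating a velocity field from noise to data. Once the field is trained, its schedule can still be replaced at no cost, and this changes the error of the numerical solver. Levy and Elad \cite{levy} recently showed how far this can go for a Gaussian target and the midpoint method. The conditional optimal transport (CondOT) schedule gains one order of convergence on every grid. A correction calibrated to the target then makes the sampler exact at every large budget. They leave open what happens for Gaussian mixtures, for other solvers, and in the presence of network error. All three are cases of one question: how much control does a scalar schedule have over a sampler whose field is nonlinear?

We begin with schedules that stay fixed as the grid is refined. Sampling error compares distributions, so a solver could in principle follow the wrong trajectories and still produce the right law to higher order. We prove that this never happens throughout the class of Gaussian mixtures. Whatever the schedule, every explicit Runge--Kutta method has exactly its classical order on this class.

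We then allow the schedule to be calibrated to the target and the budget. A Gaussian imposes one equation per covariance eigenvalue. A general target imposes infinitely many, while each step still supplies only a few scalars. One might therefore expect calibration to improve constants at best. Our main result shows that it is universal. The scalar multipliers can extract affine maps and a squaring operation from a single frozen field, and these suffice to run an arbitrary circuit on the sampler's state. Every efficiently samplable distribution is thus within reach of the plain midpoint or Euler method, in polynomially many steps.

For Gaussian mixtures this replaces the algebraic rate of the solver by a stretched exponential. It also shows that calibration can compensate for an arbitrarily inaccurate network, and it extends exact finite-budget matching to general statistics of general targets. These are statements about what schedules can express. The schedules we construct are close to CondOT in value but have steep slopes, and we do not propose them for practical use.

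\section{Problem Setup and the Action of a Schedule}
\label{s:setup}

\paragraph{Probability path.}
Let $z\sim p_{\rm data}$ and $\epsilon\sim\mathcal N(0,I)$ be independent vectors in $\R^d$. A \emph{schedule} is a pair $\alpha,\beta\in C^\infty([0,1])$ with $\alpha_0=\beta_1=0$, $\alpha_1=\beta_0=1$ and $\alpha_t^2+\beta_t^2>0$. It defines
\[
 X_t=\alpha_tz+\beta_t\epsilon,\qquad u_t(x)=\E[\dot X_t\mid X_t=x].
\]
The flow of the exact field $u_t$ carries $\mathcal N(0,I)$ to the law $p_t$ of $X_t$. CondOT is the schedule $(t,1-t)$.

\paragraph{Changing the schedule of a fixed model.}
A \emph{model} is a family of fields $v_\tau$, $0\le\tau\le1$, intended for CondOT. It may be the exact field or a network. Write another schedule as $\alpha_t=s_t\tau_t$ and $\beta_t=s_t(1-\tau_t)$, with $s_t>0$ and $\tau_t\in[0,1]$. The model is run under this schedule through the usual change of scale and time \cite{karras,shaul}:
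\begin{equation}
 u_t(x)=\frac{\dot s_t}{s_t}\,x+s_t\dot\tau_t\,v_{\tau_t}(x/s_t).
 \label{e:scaletime}
\end{equation}
If $v$ is the exact CondOT field, then \eqref{e:scaletime} is the exact field of the new schedule.

\paragraph{Sampling.}
Take a grid $0=t_0<\dots<t_S=1$ with steps $h_n=t_{n+1}-t_n$ and largest step $h_{\max}$. The midpoint sampler starts at $Y_0=\epsilon$ and sets
\begin{equation}
 Y_{n+1}=Y_n+h_n\,u_{t_n+h_n/2}\Big(Y_n+\tfrac{h_n}{2}\,u_{t_n}(Y_n)\Big).
 \label{e:midpoint}
\end{equation}
For this or any other solver, the sampling error is
$J_S=W_2^2(\operatorname{Law}(Y_S),p_{\rm data})$.

\subsection{The maps that a schedule can produce}

A \emph{gate} of a field $v$ is a map
\begin{equation}
 g(x)=ax+b\,v(cx),\qquad a,b,c\in\R,\quad c\ne0.
 \label{e:gate}
\end{equation}
Its \emph{size} is $\max(|a|,|b|,|c|,1/|c|)$. The three multipliers are scalars and do not depend on the sample.

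\begin{proposition}
\label{p:gates}
Fix $\tau_*\in(0,1)$ and gates $g_1,\dots,g_N$ of $v_{\tau_*}$. For every $S\ge N$ there is a schedule with
\begin{equation}
 \sup_t\max\big(|\alpha_t-t|,\ |\beta_t-(1-t)|\big)\le\frac{2N}{S}
 \label{e:close}
\end{equation}
for which the midpoint output on the uniform grid is $Y_S=g_N\circ\dots\circ g_1(\epsilon)$. The same holds for Euler's method, with $2N$ in place of $N$ in the budget and in \eqref{e:close}.
\end{proposition}

Appendix~\ref{a:setup} contains the proof.

\section{No Superconvergence Beyond Gaussians}
\label{s:fixed}

In this section the schedule is fixed and the field is exact. We consider explicit Runge--Kutta methods whose nodes lie in $[0,1]$ and equal the row sums of the coefficient matrix. A method has \emph{classical order} $q$ if $q$ is the largest integer for which its one-step error is $O(h^{q+1})$ on every smooth differential equation. The midpoint method has $q=2$. On Gaussians, CondOT nevertheless gives it the rate $J_S=O(h_{\max}^6)$ along all grids \cite{levy}.

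\begin{theorem}
\label{t:fixed}
Fix any schedule and any explicit Runge--Kutta method of classical order $q\ge1$. For every finite Gaussian mixture with a common covariance $\Sigma\succ0$,
\[
 J_S=O(h_{\max}^{2q}).
\]
Moreover, there are such a mixture, with $q+2$ components in dimension $q+1$, a constant $c>0$, and a sequence of grids with $S\to\infty$ along which
\[
 J_S\ge c\,S^{-2q}.
\]
In each of these grids the longest step is at most twice the shortest.
\end{theorem}

Appendix~\ref{a:fixed} proves the theorem. Near a point where several components compete, the flow has a limiting form that does not depend on the schedule. We show that no nonzero leading error of a Runge--Kutta method can preserve the density of every such flow. In particular, the worst-case rate of midpoint sampling on mixtures is $h_{\max}^4$, under CondOT and under every other fixed schedule.

\section{Universal Finite-Budget Calibration}
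\label{s:calibration}

We now use the uniform grid and let the schedule depend on the model, the target and the budget. Some condition on the model is needed, since an affine field produces a Gaussian under every schedule.

\paragraph{Nondegenerate models.}
Let $d\ge2$. A field $v\in C^3(\R^d;\R^d)$ of at most linear growth is \emph{nondegenerate} if $\nabla v(0)$ has $d$ distinct real eigenvalues and, in the coordinates of an eigenbasis,
\begin{equation}
 v^i(0)\ne0,\qquad \partial_i^2v^i(0)\ne0,\qquad \partial_jv^i\not\equiv0
 \qquad\text{for all }i\ne j.
 \label{e:nondeg}
\end{equation}
A model is nondegenerate if $v_\tau$ is nondegenerate for at least one $\tau\in(0,1)$. The condition makes no reference to a target or to the accuracy of the model.

\begin{proposition}
\label{p:generic}
Let $d\ge2$ and $K\ge2$. The exact field of a $K$-component Gaussian mixture is nondegenerate for Lebesgue-almost every choice of weights, means and covariances. This remains true if the covariances are required to be equal.
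\end{proposition}

The proof is in Appendix~\ref{a:generic}.

\paragraph{Circuit distributions.}
A \emph{circuit of size $m$} is a list of bits $b_1,\dots,b_m$, each of which is either a fresh fair coin or the NAND of two earlier bits. A \emph{circuit distribution} is the law of
\begin{equation}
 Y=y_0+\sum_{i=1}^m b_iy_i,\qquad y_0,\dots,y_m\in\R^d,
 \label{e:circuit}
\end{equation}
and its \emph{radius} is $\rho=\sum_{i=0}^m|y_i|$. The fixed-point output of any randomized algorithm has this form, with $m$ polynomial in its running time. This includes any neural generator evaluated in finite precision.

\begin{theorem}
\label{t:universal}
Fix a nondegenerate model. There are an absolute constant $C_0$ and a constant $C_v$, depending only on the model, with the following property. Let $\nu$ be a circuit distribution of size $m$ and radius $\rho$, let $0<\delta<1$, and put
\begin{equation}
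 N=\Big\lceil C_0\,d\,(m+d)^2\log\frac{C_v\,m}{\delta}\Big\rceil .
 \label{e:N}
\end{equation}
For every $S\ge N$ there is a schedule satisfying \eqref{e:close} for which the midpoint sampler obeys
\[
 W_2(\operatorname{Law}(Y_S),\nu)\le\delta\rho .
\]
The gates realized by this schedule have size at most $(1+\rho)\exp(C_vN^2)$.
\end{theorem}

The proof has two parts. Appendix~\ref{a:instructions} shows that $O(d)$ gates can imitate either of the instructions
\begin{equation}
 x_i\leftarrow ax_i+bx_j+c\quad(j\ne i),
 \qquad\qquad
 x_i\leftarrow x_i^2,
 \label{e:instructions}
\end{equation}
while leaving the other coordinates unchanged. Shrinking the state before a field evaluation isolates the Jacobian and yields the affine instruction. Cancelling one eigenvalue of the Jacobian exposes the second derivative and yields the square. Appendices~\ref{a:program} and~\ref{a:mainproof} then run the circuit with these instructions. No auxiliary dimension is available, so the memory of the circuit is kept in the digits of one coordinate.

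\paragraph{Gaussian mixtures.}
The first consequence is that calibration removes the barrier of Theorem~\ref{t:fixed} at every order.

\begin{corollary}
\label{c:mixture}
Fix a nondegenerate model, and let $p_{\rm data}=\sum_{k=1}^Kw_k\mathcal N(\mu_k,\Sigma_k)$ with $|\mu_k|+\|\Sigma_k\|^{1/2}\le\rho_0$. For $0<\delta<1$, a calibrated midpoint sampler attains $J_S\le\delta^2\rho_0^2$ whenever
\[
 S\ge C_1K^2d^3\log^4(C_vK/\delta),
\]
where $C_1$ is absolute and $C_v$ depends only on the model. In particular, for almost every mixture with $d,K\ge2$, midpoint sampling with the exact field and a calibrated schedule satisfies
$J_S\le C\exp(-cS^{1/4})$, with constants depending on the mixture.
\end{corollary}

\paragraph{Network error and exact matching.}
The model in these results need not approximate the target. Its own continuous flow may end at an entirely different law, and the required budget changes only through the logarithm of $C_v$. Exactness at a finite budget also survives, for any finite list of statistics.

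\begin{corollary}
\label{c:exact}
Fix a nondegenerate model. Let $p_{\rm data}$ have full support and finite second moment, and let $f:\R^d\to\R^k$ be continuous with at most quadratic growth. For every sufficiently large $S$ there is a schedule within $O(1/S)$ of CondOT, uniformly in $t$, such that
\[
 \E f(Y_S)=\int f\,dp_{\rm data}.
\]
\end{corollary}

For example, $f$ may list the first and second moments of a Lipschitz feature map. The Fr\'echet distance computed from those features is then exactly zero. Both corollaries are proved in Appendix~\ref{a:corollaries}. By Proposition~\ref{p:gates}, all results of this section also hold for Euler's method with twice as many steps.

\section{Related Work and Scope}

Schedules and solver coefficients are often fitted to a trained model \cite{shaul,sabour}. Exact analyses of this practice concern mainly Gaussian targets. Benita et al.\ \cite{benita} optimize schedules through the output spectrum. The closest work to ours is that of Levy and Elad \cite{levy}, whose superconvergence and calibration theorems are the Gaussian counterparts of Sections~\ref{s:fixed} and~\ref{s:calibration}. Liu \cite{liu} and Becker et al.\ \cite{becker} obtain exponential convergence for Gaussians by rational approximation.

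For non-Gaussian targets, polylogarithmic dependence on the accuracy has been obtained with collocation \cite{gatmiry,becker} and with rejection sampling \cite{ccdr}. The optimal dependence on dimension is now known to be $\sqrt d$, up to logarithms \cite{xun,settling}. Those algorithms replace the solver and access the target through an oracle. Ours keeps the solver and gives the schedule full knowledge of the target, so the two kinds of bound are not comparable. To our knowledge, no faster-than-algebraic rate was known for the plain midpoint or Euler sampler on Gaussian mixtures.

Several of our tools have precedents. The identities on trees in Appendix~\ref{a:trees} parallel those used by Chartier and Murua \cite{chartier} and by Iserles, Quispel and Tse \cite{iserles} to rule out volume-preserving B-series. Cuchiero, Larsson and Teichmann \cite{cuchiero} show that scalar controls of a few generic vector fields can interpolate finite data sets. Kidger and Lyons \cite{kidger} extract the identity and the square from an activation function by rescaling, although their networks have free weight matrices, which we must synthesize. Keeping memory in the digits of a real number goes back at least to Siegelmann and Sontag \cite{siegelmann}. Bailey and Telgarsky \cite{bailey} use deep compositions to draw many random coordinates from one. Our rounding map is Valiant's amplifier \cite{valiant}.

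The results have clear limits. The calibration of \cite{levy} keeps $\alpha_t=t$ and is small together with its derivatives. Ours changes both schedules, is not monotone, and is small only in value. The resulting iterates do not follow the probability path, and they require arithmetic with polynomially many digits. For mixtures we prove rapid convergence and exact matching of statistics, but not $J_S=0$. Theorem~\ref{t:fixed} concerns rates that hold over all grids, and it does not exclude cancellations special to the uniform grid.

\section{Conclusion}

The Gaussian analysis overstates what a fixed schedule can do and understates what a calibrated one can do. On Gaussian mixtures, no fixed schedule improves the order of any explicit Runge--Kutta method over general grids. A calibrated schedule can turn the midpoint sampler of a frozen nondegenerate model into any efficient generator. A small error after unconstrained schedule fitting therefore does not by itself certify the model, and a superpolynomial lower bound for calibrated samplers would imply a circuit lower bound. The main remaining question is how much of this power survives when the slopes of the schedule are bounded independently of the budget.

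\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Problem Setup and the Action of a Schedule}
\label{a:setup}

Since $X_t=s_t(\tau_tz+(1-\tau_t)\epsilon)$, we have $\dot X_t=(\dot s_t/s_t)X_t+s_t\dot\tau_t(z-\epsilon)$. Conditioning on $X_t$ gives \eqref{e:scaletime} for the exact field.

\begin{proof}[Proof of Proposition~\ref{p:gates}]
Let $h=1/S$. Choose $N$ consecutive steps whose union contains the time $\tau_*$, and assign $g_1,\dots,g_N$ to them. On a step with multipliers $(a,b,c)$, prescribe
\[
 (s,\tau,\dot s,\dot\tau)=
 \begin{cases}
 \big(1,\ t_n,\ 2(c-1)/h,\ 0\big)&\text{at }t_n,\\
 \big(1,\ \tau_*,\ (a-1)/(hc),\ b/h\big)&\text{at }t_n+h/2.
 \end{cases}
\]
By \eqref{e:scaletime} and \eqref{e:midpoint}, the predicted state is $cY_n$ and $Y_{n+1}=aY_n+b\,v_{\tau_*}(cY_n)$. At the evaluation times $t$ of every other step, prescribe $(1,t,0,0)$, so that the step is the identity.

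To interpolate these data, start from $(s,\tau)=(1,t)$. Use smooth cutoffs with disjoint supports to make $\tau$ locally constant, with the prescribed value, near each evaluation time. This keeps $\tau\in[0,1]$ and $|\tau_t-t|\le N/S$. Then add narrow bumps that vanish at the evaluation times and have the prescribed slopes there. Their heights can be made arbitrarily small, and $\tau$ needs one only where it equals $\tau_*\in(0,1)$. This gives \eqref{e:close}.

An Euler step with $s=1$ is $y\mapsto(1+h\dot s)y+h\dot\tau\,v_\tau(y)$. A gate is the scaling $y=cx$ followed by $y\mapsto(a/c)y+b\,v_{\tau_*}(y)$. The same construction therefore applies with two steps per gate.
\end{proof}

\section{No Superconvergence Beyond Gaussians}
\label{a:fixed}

This appendix proves Theorem~\ref{t:fixed}. Put $n=q+1$.

\subsection{The upper bound and the leading error}

Let the mixture have means $\mu_i$, and put $C_t=\alpha_t^2\Sigma+\beta_t^2I$ and $L_t=\frac12\dot C_tC_t^{-1}$. Gaussian regression within each component gives
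\begin{equation}
 u_t(x)=L_tx+(\dot\alpha_tI-\alpha_tL_t)\sum_i\pi_i(t,x)\,\mu_i .
 \label{e:mixfield}
\end{equation}
The posterior weights $\pi_i$ are a softmax of affine functions of $x$ with smooth coefficients. Thus $u$ is uniformly Lipschitz in $x$, and each of its derivatives grows at most polynomially.

Let $\Phi_{t,t'}$ be the exact flow from $t$ to $t'$, and let $\Psi_{t,h}$ be one numerical step. Taylor's theorem gives
\begin{equation}
 \Psi_{t,h}(x)-\Phi_{t,t+h}(x)=h^{n}E_t(x)+O\big(h^{n+1}(1+|x|)^C\big),
 \label{e:local}
\end{equation}
where the leading error $E_t$ is a polynomial in finitely many derivatives of $u$. Each step is $(1+Ch)$-Lipschitz, so summing the local errors yields
\begin{equation}
 |Y_j-\Phi_{0,t_j}(\epsilon)|\le Ch_{\max}^{q}(1+|\epsilon|)^C\qquad(0\le j\le S).
 \label{e:global}
\end{equation}
Taking second moments proves the upper bound.

We use the classical description of $E$ for an autonomous equation $\dot y=f(y)$ \cite[Sections II.2 and II.3]{hairer}:
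\begin{equation}
 E=\frac1{n!}\sum_{(T,r)}a(T,r)\,F_{T,r}.
 \label{e:bseries}
\end{equation}
The sum is over trees $T$ on $\{1,\dots,n\}$ and roots $r$. If the root has $l$ subtrees, then $F_{T,r}$ is $f^{(l)}$ applied to the corresponding expressions for those subtrees. The number $a(T,r)$ depends only on the method and on the shape of the rooted tree. These numbers are not all zero, because the order is exactly $q$.

\subsection{An identity on trees}
\label{a:trees}

Let $G_{ij}=G_{ji}$, for $i\ne j$, be indeterminates. For a graph $T$, let $G^T$ be the product of $G_{ij}$ over its edges.

\begin{lemma}
\label{l:trees}
The polynomial $\displaystyle \mathcal P(G)=\sum_{(T,r)}a(T,r)\,G^T\sum_{j\ne r}G_{rj}$ is not identically zero.
\end{lemma}

\begin{proof}
Suppose that it is. We show that every $a(T,r)$ vanishes.

\noindent\textbf{Step 1: Move the root.}
If $ij$ is an edge of $T$, the coefficient of $G^TG_{ij}$ in $\mathcal P$ is $a(T,i)+a(T,j)$. Hence moving the root across an edge changes the sign of $a$.

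\noindent\textbf{Step 2: Remove a branching.}
Suppose that a vertex $x$ of $(T,r)$ has two children $y$ and $z$. Let $U$ be $T$ with the edge $yz$ added. Its spanning trees are $T_x=T$, $T_y$ and $T_z$, where $T_w$ omits the edge of the triangle opposite to $w$. The coefficient of $G^U$ sums $a$ over these three trees, each rooted at either end of the omitted edge. By Step 1 it equals
\[
 -2\big[a(T_x,x)+a(T_y,y)+a(T_z,z)\big].
\]
This is zero, so another use of Step 1 gives $a(T_x,x)=a(T_y,x)+a(T_z,x)$. The path from $x$ to $r$ is the same in all three trees. Therefore
\[
 a(T,r)=a(T_y,r)+a(T_z,r).
\]

\noindent\textbf{Step 3: Reduce to a path.}
Both trees on the right have a larger total depth than $(T,r)$, so repeating Step 2 terminates. It follows that every $a(T,r)$ is a positive integer multiple of $a_0$, the coefficient of a path rooted at an end. By Step 1, a path rooted at its second vertex has coefficient $-a_0$. Hence $a_0=0$ and all coefficients vanish, which is a contradiction.
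\end{proof}

\subsection{A mixture whose density detects the error}

\begin{lemma}
\label{l:detect}
There are a mixture of $n+1$ Gaussians in $\R^n$, each with covariance $I$, and a time $t_*\in(0,1)$ such that $\nabla\cdot(p_{t_*}E_{t_*})\not\equiv0$.
\end{lemma}

\begin{proof}
\noindent\textbf{Step 1: Construct a limiting flow.}
The Gram matrices of bases of $\R^n$ form an open set. By Lemma~\ref{l:trees}, there is a basis $k_1,\dots,k_n$ with $\mathcal P(G)\ne0$ at $G_{ij}=k_i\cdot k_j$. Choose $\theta\in\R^n$ with $\theta\cdot k_i=-|k_i|^2$ for every $i$. Put $g_0=\theta$, $g_i=\theta+k_i$ and $\omega_0=1$. For $\omega_1,\dots,\omega_n>0$, consider
\begin{equation}
 \frac{d\xi}{ds}=\frac{\sum_{i=0}^n\omega_i\,e^{g_i\cdot\xi-s|g_i|^2}g_i}{\sum_{i=0}^n\omega_i\,e^{g_i\cdot\xi-s|g_i|^2}},
 \qquad
 P(\xi)=\sum_{i=0}^n\omega_ie^{g_i\cdot\xi}.
 \label{e:limit}
\end{equation}
By the choice of $\theta$, the variable $y=\xi-s\theta$ solves the autonomous equation
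\[
 \frac{dy}{ds}=f(y),\qquad f=\nabla\log\Big(1+\sum_{i=1}^n\omega_ie^{k_i\cdot y}\Big)=\sum_{i=1}^n\omega_ie^{k_i\cdot y}k_i+O(|\omega|^2).
\]
The method commutes with this substitution, because its nodes are its row sums and its weights sum to one. The leading error $E$ of \eqref{e:limit} at $s=0$ is thus given by \eqref{e:bseries}.

\noindent\textbf{Step 2: Extract one Taylor coefficient.}
Each $F_{T,r}$ is a product of $n$ factors of size $O(|\omega|)$. Hence $E=O(|\omega|^n)$, and only the linear part of $f$ contributes to the coefficient of $\omega_1\cdots\omega_n$. Summing over the $n!$ assignments of the $\omega_i$ to the vertices, this coefficient is
\[
 e^{(k_1+\dots+k_n)\cdot y}\sum_{(T,r)}a(T,r)\,G^T\,k_r .
\]
Also $P=e^{\theta\cdot y}+O(|\omega|)$, and $k_r\cdot(\theta+k_1+\dots+k_n)=\sum_{j\ne r}G_{rj}$. The coefficient of $\omega_1\cdots\omega_n$ in $\nabla\cdot(PE)(0)$ is therefore $\mathcal P(G)\ne0$. Since $\nabla\cdot(PE)(0)$ is analytic near $\omega=0$, we can fix positive $\omega_i$ for which it is nonzero.

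\noindent\textbf{Step 3: Realize the limit under the given schedule.}
Set
\[
 \sigma_t^2=\alpha_t^2+\beta_t^2,\qquad
 \zeta_t=\frac{\alpha_t}{\sigma_t^2},\qquad
 \kappa_t=\frac{\alpha_t^2}{2\sigma_t^2},\qquad
 \gamma_t=\dot\alpha_t-\frac{\alpha_t\dot\sigma_t}{\sigma_t}.
\]
For $\Sigma=I$ and mixture weights $w_i$, formula \eqref{e:mixfield} reads
\[
 u_t(x)=\frac{\dot\sigma_t}{\sigma_t}x+\gamma_t\sum_i\pi_i\mu_i,
 \qquad \pi_i\propto w_i\exp\big(\zeta_t\,\mu_i\cdot x-\kappa_t|\mu_i|^2\big).
\]
We have $\dot\kappa_t=\zeta_t\gamma_t$, $\kappa_0=0$ and $\kappa_1=1/2$. Choose $t_*\in(0,1)$ with $\dot\kappa_{t_*}>0$, and write $\zeta,\kappa,\gamma$ for the values at $t_*$. For large $\lambda$, take
\[
 \mu_i=\frac{\lambda g_i}{\zeta},\qquad w_i\propto\omega_ie^{\kappa|\mu_i|^2},
 \qquad x=\frac\xi\lambda,\qquad t=t_*+\frac{\zeta s}{\gamma\lambda^2}.
\]
As $\lambda\to\infty$, we have $\zeta_t\mu_i\cdot x\to g_i\cdot\xi$ and $(\kappa_t-\kappa)|\mu_i|^2\to s|g_i|^2$. The rescaled field $d\xi/ds=\zeta u_t/(\gamma\lambda)$ therefore converges to that of \eqref{e:limit}, locally uniformly with all derivatives. Likewise, $p_{t_*}(\xi/\lambda)$ is a constant multiple of $P(\xi)\exp(-|\xi|^2/(2\sigma_{t_*}^2\lambda^2))$, and the last factor tends to one with all derivatives tending to zero.

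Runge--Kutta methods commute with affine rescalings of time and space. The leading error of the rescaled equation is thus a constant multiple of $E_{t_*}(\xi/\lambda)$. It converges to $E$ with its derivatives, since it is a polynomial in derivatives of the field. By Step 2, $\nabla\cdot(p_{t_*}E_{t_*})(0)\ne0$ for large $\lambda$.
\end{proof}

\subsection{The lower bound}

Fix the mixture of Lemma~\ref{l:detect}, and choose $\psi\in C_c^\infty$ with $\int\nabla\psi\cdot E_{t_*}\,p_{t_*}\ne0$. The functions $\psi_t=\psi\circ\Phi_{t,t_*}$ are smooth, have supports in one compact set, and are constant along exact trajectories. Put
\[
 e(t)=\int\nabla\psi_t\cdot E_t\,p_t .
\]
This function is continuous, and $e(t_*)\ne0$. By telescoping, \eqref{e:local} and \eqref{e:global},
\[
 \E\psi_1(Y_S)-\int\psi_1\,dp_{\rm data}
 =\sum_j\E\big[\psi_{t_{j+1}}(Y_{j+1})-\psi_{t_j}(Y_j)\big]
 =\sum_jh_j^{q+1}e(t_j)+O(h_{\max}^{q+1}).
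\]
Choose a dyadic rational $\bar t$ with $\int_0^{\bar t}e\ne0$. Compare the uniform grid of step $h=2^{-l}$ with the grid obtained by halving its steps in $[0,\bar t]$. Divided by $h^q$, the two errors converge to
\[
 \int_0^{\bar t}e+\int_{\bar t}^1e
 \qquad\text{and}\qquad
 2^{-q}\int_0^{\bar t}e+\int_{\bar t}^1e .
\]
These limits differ, so one of them is nonzero. Since $\psi_1$ is Lipschitz and $W_2\ge W_1$, the corresponding grids satisfy $J_S\ge ch^{2q}\ge cS^{-2q}$ for small $h$. This completes the proof of Theorem~\ref{t:fixed}. \qed

\section{Universal Finite-Budget Calibration}
\label{a:calibration}

We first verify that mixtures are generically nondegenerate. We then build instructions from gates and circuits from instructions, and finally deduce Theorem~\ref{t:universal} and its corollaries.

\subsection{Almost every mixture is nondegenerate}
\label{a:generic}

\begin{proof}[Proof of Proposition~\ref{p:generic}]
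By Tweedie's formula, the exact CondOT field at $\tau=1/2$ is $v(x)=2x+\nabla\log p_{1/2}(x)$. It is smooth and has at most linear growth. Put $J=\nabla v(0)$ and $B=\nabla^2v(0)$, and let $H$ be the derivative of $\nabla v$ at zero in the direction $v(0)$. All three are symmetric. With $\lambda_i$ the eigenvalues of $J$ and $P_i=\prod_{l\ne i}(J-\lambda_lI)$, define
\[
 \Delta=\prod_{i\ne j}(\lambda_i-\lambda_j)\tr(P_iHP_jH)\ \prod_i\big(v(0)^\top P_iv(0)\big)\,\langle B,P_i^{\otimes3}B\rangle .
\]
If the eigenvalues are distinct, $P_i$ is a nonzero multiple of the projection on the $i$th eigenvector. Hence $\Delta\ne0$ exactly when the eigenvalues are distinct and $H_{ij}$, $v^i(0)$ and $\partial_i^2v^i(0)$ are nonzero for all $i\ne j$. This implies \eqref{e:nondeg}.

The expression $\Delta$ is symmetric in the $\lambda_i$, so it is a polynomial in the entries of $v(0)$, $J$ and $B$. It is therefore analytic on the connected set of mixture parameters. It suffices to find one mixture with $\Delta\ne0$.

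Take two components with a common diagonal covariance $\Sigma$ having distinct entries. Let their means be $\mu$ and $2\mu$, where $\mu$ has no zero coordinate. Put $\Gamma=(\Sigma+I)/4$ and $a=\Gamma^{-1}\mu/2$, and let $\pi$ be the posterior weight of the second component at the origin. Then
\[
 v(0)=(1+\pi)a,\qquad J=2I-\Gamma^{-1}+\pi(1-\pi)aa^\top,\qquad B=\pi(1-\pi)(1-2\pi)\,a^{\otimes3}.
\]
For small $\pi>0$, the eigenvalues of $J$ are distinct and no eigenvector is orthogonal to $a$. Thus $\Delta\ne0$. For $K>2$, split one component into identical copies.
\end{proof}

\subsection{From gates to instructions}
\label{a:instructions}

Fix a nondegenerate field $v=v_{\tau_*}$. A linear change of coordinates preserves the form \eqref{e:gate}, so we work in an eigenbasis, where $J=\nabla v(0)=\diag(\lambda_1,\dots,\lambda_d)$. We scale this basis so that the first coordinate of the initial noise is standard normal. From now on $C$ denotes constants that depend only on $v$ and $d$.

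Call a family of polynomial maps of degree at most two \emph{implementable with $n$ gates} if the following holds for some $C$. For every $R\ge2$ and every member $F$ with coefficients at most $R$ in modulus, some composition of $n$ gates of size at most $R^C$ is within $1/R$ of $F$ on the ball $|x|\le R$. We call $R$ the \emph{scale} of the implementation.

We use one substitution rule. Suppose that, on this ball, $F$ is within $1/(2R)$ of a composition of at most $C$ factors. Suppose that each factor is either an implementable map with coefficients at most $R^C$, or a gate of size at most $R^C$ that evaluates $v$ only in a fixed bounded set. Within distance $R^{-C}$ of the resulting orbits, every factor is then bounded by $R^C$ and is $R^C$-Lipschitz. Implementing the factors at a scale $R^{C'}$, with $C'$ large, changes the composition by less than $1/(2R)$. So $F$ is implementable, and the gate counts add.

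\begin{lemma}
\label{l:instructions}
Both instructions in \eqref{e:instructions} are implementable with $20d$ gates.
\end{lemma}

\begin{proof}
In each step, $\eta=R^{-C}$ with $C$ sufficiently large.

\noindent\textbf{Step 1: Translate along $v(0)$.}
The gate $x+b\,v(\eta x)$ equals $x+b\,v(0)+O(\eta R^2)$.

\noindent\textbf{Step 2: Apply $aI+bJ$.}
We have
\[
 ax+\frac b\eta\,v(\eta x)=(aI+bJ)x+\frac b\eta\,v(0)+O(\eta R^3).
\]
Step 1 removes the constant term, so two gates suffice.

\noindent\textbf{Step 3: Apply any diagonal matrix.}
Let $D$ be diagonal with entries at most $R$ in modulus. By interpolation, $D=q_0(J)$ for a polynomial $q_0$ of degree less than $d$ with coefficients at most $CR$. Let $\chi$ be the monic characteristic polynomial of $J$. Fix $d+1$ points that strictly interlace its roots, so that $\chi$ alternates in sign on them. For $\kappa=CR$ with $C$ large, $q_0+\kappa\chi$ has the same signs at these points. It therefore has $d$ real roots $r_l$ in a fixed interval. Since $\chi(J)=0$,
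\[
 D=\kappa\prod_{l=1}^d(J-r_lI).
\]
By Step 2 this takes $2d$ gates.

\noindent\textbf{Step 4: Translate in any direction.}
To add $bw$, first perturb $w$ by $O(\eta)$ so that all its coordinates have modulus at least $\eta$. With $\Lambda=\diag(w_i/v^i(0))$,
\[
 x+bw=\Lambda\big(\Lambda^{-1}x+b\,v(0)\big).
\]
This takes $4d+1$ gates. For fixed $w$ and $R$, the number $b$ enters only as one multiplier of the middle gate.

\noindent\textbf{Step 5: Add one coordinate to another.}
Given $i\ne j$, fix a point $z$ where $H=\nabla v(z)$ has $H_{ij}\ne0$. Translate by $z/\eta$, apply the gate $y\mapsto y+(\gamma/\eta)v(\eta y)$, and translate by $-(z+\gamma v(z))/\eta$. For $|\gamma|\le R$ the result is
\[
 x+\frac\gamma\eta\big(v(z+\eta x)-v(z)\big)=(I+\gamma H)x+O(\eta R^3).
\]
Thus $I+\gamma H$ takes $8d+3$ gates. Now let $\Lambda$ be diagonal, with $\eta^{-1}$ in position $i$, $\eta$ in position $j$, and ones elsewhere. Then
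\[
 \Lambda\Big(I+\frac{b\eta^2}{H_{ij}}H\Big)\Lambda^{-1}=I+b\,e_ie_j^\top+O(\eta R).
\]
This takes $12d+3$ gates. Together with Steps 3 and 4, it gives the affine instruction with $18d+4\le20d$ gates.

\noindent\textbf{Step 6: Square one coordinate.}
Rescale by $y_i=\eta^2x_i$ and $y_l=\eta^3x_l$ for $l\ne i$. Apply the gate $v(y)-\lambda_iy$ and subtract $v(0)$. By Taylor's theorem, the coordinates of the result are
\[
 \tfrac12\,\partial_i^2v^i(0)\,\eta^4x_i^2+O(\eta^5R^3)
 \qquad\text{and}\qquad
 (\lambda_l-\lambda_i)\,\eta^3x_l+O(\eta^4R^2)\quad(l\ne i).
\]
All leading coefficients are nonzero. A diagonal map turns these coordinates into $x_i^2$ and $x_l$, up to $O(\eta R^3)$. This takes $4d+2$ gates. Identity gates pad either count to $20d$.
\end{proof}

\subsection{From instructions to circuits}
\label{a:program}

In this subsection all implicit constants are absolute. We need two routines, each of which acts on a single coordinate.

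\begin{lemma}
\label{l:routines}
Let $A\ge2$. Each of the following tasks takes $O(\log A)$ instructions with coefficients at most $2$.
\begin{enumerate}
\item For $|x|\le A$, replace $x$ by a number in $[-1,1]$ within $1/A$ of $\sin x$.
\item For $|x|\le1$, replace $x$ by a number in $[0,1]$ that is within $1/A$ of $\mathbf 1[x>0]$ whenever $|x|\ge1/A$.
\end{enumerate}
All intermediate values lie in $[-1,1]$.
\end{lemma}

\begin{proof}
For the first task, choose $k$ with $2^k\ge(A+2)^3$ and put $\theta=(x-\pi/2)/2^k$. Compute $1-\theta^2/2$, which is within $\theta^4$ of $\cos\theta$. Then apply $c\mapsto2c^2-1$ a total of $k$ times. This map doubles the angle, preserves $[-1,1]$, and is $4$-Lipschitz there. The result is within $4^k\theta^4\le1/A$ of $\cos(2^k\theta)=\sin x$.

For the second task, let $\phi=(\sqrt5-1)/2$ and start from $\phi+x/4\in[0,1]$. Two applications of $z\mapsto1-z^2$ give $F(z)=2z^2-z^4$, which preserves $[0,1]$ and satisfies
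\[
 F(z)-z=z(1-z)(z-\phi)(z+1+\phi),\qquad F'(\phi)>1,\qquad F'(0)=F'(1)=0.
\]
An orbit starting at distance at least $1/(4A)$ from $\phi$ leaves a fixed neighborhood of $\phi$ in $O(\log A)$ iterations. It then reaches a fixed neighborhood of the endpoint on the same side in $O(1)$ iterations, and converges to that endpoint at least geometrically.
\end{proof}

\begin{lemma}
\label{l:program}
Let $Y$ be as in \eqref{e:circuit}, with radius at most one. Let $M\ge64m^4$ be an integer, and put $B=M^{m+d+5}$. Let the initial state $x$ be random, with a standard normal first coordinate. There are a program $F$ of $O((m+d)^2\log M)$ instructions and a coupling of $x$ and $Y$ such that
\[
 \E\big[|F(x)-Y|^2\,;\ |x|\le M\big]=O(dm^2/M).
\]
All coefficients are at most $B^3$ in modulus, and so are all intermediate coordinates when $|x|\le M$.
\end{lemma}

\begin{proof}
Write $\xi$ for the initial first coordinate, and assume $|x|\le M$.

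\noindent\textbf{Step 1: Lay out the memory.}
Put $b_0=1$ and $Q=\sqrt M/2$. Let $n_{ij}$ be an integer nearest to the $j$th coordinate of $Qy_i$. Let $e_{ik}\in\{0,1,2\}$ count the inputs of node $k$ that come from node $i$, with $e_{0k}=0$. Define the integers
\[
 w_i=\sum_{k=1}^me_{ik}M^k+\sum_{j=1}^dn_{ij}M^{m+j}.
\]
After nodes $1,\dots,l$ have been processed, the first coordinate is meant to hold
\[
 U=\frac{\xi}{M^2}+\sum_{i=0}^lb_iw_i=\frac{\xi}{M^2}+\sum_{k=1}^{m+d}z_kM^k .
\]
Here $z_k=\sum_{i\le l}b_ie_{ik}$ for $k\le m$, and $z_{m+j}=\sum_{i\le l}b_in_{ij}$. These cells are integers with $|z_k|\le\sqrt M$. Consequently, for every $k$,
\begin{equation}
 U/M^k\equiv z_k+r\pmod M\qquad\text{for some }r\text{ with }|r|\le2/\sqrt M\le1/4.
 \label{e:cell}
\end{equation}

\noindent\textbf{Step 2: Express each bit as the sign of a sine.}
When node $k$ is reached, define
\[
 \theta_k=\frac{2\pi}{M}\Big(\frac32-\frac U{M^k}\Big)\quad\text{for a NAND node},
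 \qquad
 \theta_k=2^k\pi M^4U\quad\text{for a coin}.
\]
For a NAND node, $z_k$ is the sum of its two inputs. By \eqref{e:cell}, $|\sin\theta_k|\ge1/M$, and $\sin\theta_k>0$ exactly when $z_k\le1$, that is, when $b_k=1$.

For a coin, the memory cells drop out and $\sin\theta_k=\sin(2^k\pi W)$, where $W$ is the fractional part of $M^2\xi$. The density of $W$ is a Riemann sum of the Gaussian density with spacing $M^{-2}$, so it is within $M^{-2}$ of one. Couple $W$ to a uniform variable $W'$ so that $\Pr(W\ne W')\le M^{-2}$. The bits $\mathbf 1[\sin(2^k\pi W')>0]$ are independent and fair, and we use them as the coins defining $Y$.

Call the outcome \emph{good} if $W=W'$ and $|\sin(2^k\pi W')|\ge M^{-4}$ for all $k\le m$. This fails with probability at most $M^{-2}+mM^{-4}\le2M^{-2}$. For a good outcome, every node satisfies $b_k=\mathbf 1[\sin\theta_k>0]$ and $|\sin\theta_k|\ge M^{-4}$.

\noindent\textbf{Step 3: Run the circuit.}
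Start with $x_1\leftarrow x_1/M^2+w_0$. For $k=1,\dots,m$, do the following. Overwrite $x_2$ by $\theta_k$, computed from $x_1$ in place of $U$. Apply the two routines of Lemma~\ref{l:routines} to $x_2$, with $A=B^4$. Then set $x_1\leftarrow x_1+w_kx_2$.

The routines always return a value in $[0,1]$. Since $1+\sum_i|w_i|\le B$, we have $|x_1|\le B$ for every outcome. All frequencies are at most $B$, so all angles are at most $B^3$.

For a good outcome, we claim that every bit is computed to within $B^{-4}$. If this holds for the earlier nodes, then $|x_1-U|\le B^{-3}$. The computed sine is then within $2B^{-2}\le M^{-4}/2$ of $\sin\theta_k$. It has the correct sign and modulus at least $1/A$, which proves the claim for node $k$.

\noindent\textbf{Step 4: Unpack the output.}
For $j=d,d-1,\dots,1$, use the sine routine in coordinate $j$ to set
\[
 x_j\leftarrow\frac{M}{2\pi Q}\sin\frac{2\pi x_1}{M^{m+j+1}} .
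\]
The memory $x_1$ is overwritten last. For a good outcome, \eqref{e:cell} and $\sin\theta=\theta+O(|\theta|^3)$ give
\[
 x_j=\frac{z_{m+j}+O(1)}{Q}=Y_j+O\Big(\frac m{\sqrt M}\Big).
\]
For every outcome, $|x_j|\le\sqrt M$ and $|Y|\le1$. Good outcomes thus contribute $O(dm^2/M)$ to the squared error, and the others contribute $O(dM)\cdot2M^{-2}$.

The program calls $O(m+d)$ routines, each of length $O(\log B)=O((m+d)\log M)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:universal}}
\label{a:mainproof}

In the coordinates of Appendix~\ref{a:instructions}, the radius of $\nu$ is at most $C\rho$. We normalize it to at most one and restore the scale with one final gate. Let $F$ be the program of Lemma~\ref{l:program}, let $n$ be its length, and let $x$ be the initial noise.

\noindent\textbf{Step 1: Replace instructions by gates.}
For $|x|\le M$, every instruction is $L$-Lipschitz within distance one of the exact orbit, where $L=4dB^3$. Implement each instruction at scale $R=L^{n+2}$ by Lemma~\ref{l:instructions}. Let $G$ be the resulting composition of $20dn$ gates. The errors after successive instructions satisfy $e_0=0$ and $e_l\le Le_{l-1}+1/R$. Hence
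\[
 |G(x)-F(x)|\le L^n/R\le1/M\qquad\text{for }|x|\le M.
\]

\noindent\textbf{Step 2: Control the Gaussian tail.}
Every gate $g$ has size at most $R^C$, and $v$ has at most linear growth. Thus $1+|g(y)|\le R^C(1+|y|)$ for all $y$. We have $n\le Cm^2\log M$, $\log L\le Cm\log M$ and $m\le M^{1/4}$. It follows that, for all $x$,
\[
 1+|G(x)|\le\exp\big(CM^{5/4}\log^3M\big)(1+|x|).
\]
On the other hand, $\E[(1+|x|)^2;\,|x|>M]\le Ce^{-M^2/C}$. Once $M\ge C$, the event $|x|>M$ therefore contributes at most $1/M$ to $\E|G(x)-Y|^2$.

\noindent\textbf{Step 3: Choose the precision.}
Combining these bounds with Lemma~\ref{l:program} gives $\E|G(x)-Y|^2\le Cm^2/M$. In the original coordinates and scale, the squared Wasserstein error is at most $C\rho^2m^2/M$. Take $M=\lceil Cm^4/\delta^2\rceil$. The error is then at most $\delta^2\rho^2$, and the number of gates is $20dn+1\le N$ for suitable $C_0$ and $C_v$. Also $\log R\le CN^2$, which gives the bound on their size. After padding with identity gates, Proposition~\ref{p:gates} supplies the schedule. \qed

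\subsection{Gaussian mixtures and exact statistics}
\label{a:corollaries}

\begin{proof}[Proof of Corollary~\ref{c:mixture}]
Increase $C_v$ so that $C_v\ge3d$. Put $\ell=\log(C_vK/\delta)$, and let the integer $k$ be of order $\ell$, with a large absolute constant. We use two standard facts. Elementary functions on a fixed compact interval can be evaluated to $k$ bits in $k(\log k)^{O(1)}$ steps of a multitape Turing machine \cite{brent}. A computation of $T$ steps has a Boolean circuit of size $O(T\log T)$ \cite{pippenger}.

Evaluate the Box--Muller expression $\sqrt{-2\log U_1}\cos(2\pi U_2)$ on $k$-bit uniform inputs, reducing the arguments of the logarithm and the square root by powers of two. Return zero if $U_1$ is within $2^{-k/4}$ of an endpoint. Elsewhere the expression is $O(2^{k/4})$-Lipschitz. The result is a fixed-point number within $2^{-\Omega(k)}$ of a standard normal in $L^2$. It is a linear function of $O(k)$ output bits whose coefficients have total modulus $O(\sqrt k)$. Let $\widehat G$ consist of $d$ independent copies.

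Choose a label $I$ by comparing one more $k$-bit uniform variable with the rounded cumulative weights. It can be coupled to the correct label except with probability $O(K2^{-k})$. Then
\[
 Y=\sum_{j=1}^K\mathbf 1[I=j]\big(\mu_j+\Sigma_j^{1/2}\widehat G\big)
\]
is within $\delta\rho_0/2$ of $p_{\rm data}$ in $W_2$. It is linear in the indicators $\mathbf 1[I=j]$ and their products with the bits of $\widehat G$. Its law is therefore a circuit distribution with $m=O(Kd\ell^{3/2})$ and radius $O(\rho_0Kd\sqrt\ell)$. Theorem~\ref{t:universal} reproduces it to within $\delta\rho_0/2$ in $O(dm^2\ell)=O(K^2d^3\ell^4)$ steps. The last assertion follows from Proposition~\ref{p:generic}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:exact}]
\noindent\textbf{Step 1: Reduce to finitely many atoms.}
Work in the affine hull of $f(\R^d)$, and put $\vartheta_0=\int f\,dp_{\rm data}$. This point is interior to the convex hull of $f(\R^d)$. Otherwise some nonzero, nonnegative affine function of $f$ would have nonpositive mean, contradicting full support. Hence $\vartheta_0$ is interior to the convex hull of finitely many points $f(y_0),\dots,f(y_m)$.

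On a small closed ball $\mathcal B$ about $\vartheta_0$, we can therefore write $\vartheta=\sum_jp_j(\vartheta)f(y_j)$ with positive, continuous weights that sum to one. For a standard normal $\xi$, choose $c_j(\vartheta)$ with $\Pr(\xi\le c_j)=p_0+\dots+p_{j-1}$, and put
\[
 Y^\vartheta=y_0+\sum_{j=1}^m\mathbf 1[\xi>c_j]\,(y_j-y_{j-1}).
\]
Then $\E f(Y^\vartheta)=\vartheta$.

\noindent\textbf{Step 2: Build a continuous family of samplers.}
Run the program of Lemma~\ref{l:program} for these bits, using the angles $\theta_j=2\pi(U-c_j/M^2)$. Then $\sin\theta_j=\sin(2\pi(\xi-c_j)/M^2)$. For large $M$ and $|\xi|\le M$, this has the sign of $\xi-c_j$, and its modulus is at least $M^{-4}$ unless $|\xi-c_j|<M^{-2}$. The exceptional events have total probability at most $mM^{-2}$.

The remaining estimates of Lemma~\ref{l:program} and Appendix~\ref{a:mainproof} apply unchanged. They give compositions of gates $G_\vartheta$, of a common length, with
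\[
 \sup_{\vartheta\in\mathcal B}\E|G_\vartheta(\epsilon)-Y^\vartheta|^2\longrightarrow0\qquad(M\to\infty).
\]
The numbers $c_j$ occur only in translations along a fixed axis. By Step 4 of Lemma~\ref{l:instructions}, the multipliers depend continuously on $\vartheta$. Dominated convergence shows that $\Theta(\vartheta)=\E f(G_\vartheta(\epsilon))$ is continuous.

\noindent\textbf{Step 3: Remove the remaining error.}
For every $\gamma>0$ there is $C_\gamma$ with $|f(x)-f(y_j)|\le\gamma+C_\gamma|x-y_j|^2$ for all $x$ and $j$. Thus $\Theta(\vartheta)-\vartheta$ tends to zero uniformly on $\mathcal B$ as $M\to\infty$. Fix $M$ so large that $\vartheta\mapsto\vartheta_0+\vartheta-\Theta(\vartheta)$ maps $\mathcal B$ into itself. By Brouwer's theorem this map has a fixed point, at which $\Theta(\vartheta)=\vartheta_0$. The corresponding list of gates does not depend on $S$. Proposition~\ref{p:gates} realizes it for every sufficiently large $S$, with a schedule within $O(1/S)$ of CondOT.
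\end{proof}

\end{document}
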